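# Correcting nonlinear conjugate gradient on every time scale with a single gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karimi and Vavasis showed that nonlinear conjugate gradient (CG) can be made to halve the residual of a strongly convex function every $O(\sqrt{L/l})$ iterations without knowing the parameters $L$ and $l$. Their correction minimizes over subspaces of growing dimension, and they give no bound on its cost. We replace it by the evaluation of one gradient. The resulting method uses five function-gradient evaluations per iteration and reduces to linear CG on quadratics. Starting from *any* iterate, it halves the residual within $O(\sqrt{L/l})$ iterations, where $L$ and $l$ need only be valid on the level set of *that* iterate. The proof shows that an unbounded number of accelerated runs can share one gradient per iteration, each advancing at almost full speed. When a global $L$ is known, a variant with one evaluation per iteration attains the bound $(1+\eta)LR^2/N^2$ for smooth convex functions on every sufficiently long window of $N$ iterations. The constant $1$ is best possible.

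## 1 Conjugate gradient

Linear CG [1] minimizes a convex quadratic over nested Krylov spaces. It therefore never needs a restart: from any iterate onward, it does at least as well as any Krylov method started afresh there. Its nonlinear extensions, beginning with that of Fletcher and Reeves [2], have no such guarantee.

Karimi and Vavasis [3], building on Nemirovsky and Yudin [4], recovered a guarantee of this kind. Their algorithm CGSO monitors blocks of iterations of every dyadic length and corrects the iterates when a block fails a test. Their main theorem states that the residual is halved every $O(\sqrt{L/l})$ iterations. It assumes that each step is as good as a steepest descent step of length $1/L$. A correction at iteration $j$ requires minimization over a subspace of dimension up to $O(\log j)$, and they leave open whether the same bound can be attained in evaluations. They also point out that for log-barrier functions the relevant ratio $L/l$ can fall as the iterates approach the solution.

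Much has been proved since. Their method C+AG [5] reduces to linear CG and needs $O(\sqrt{L/l}\,\ln(1/\epsilon))$ evaluations when $l$ is supplied. Lan, Ouyang and Zhang [6] and Sujanani and Monteiro [7] give parameter-free accelerated methods. Jiang, Tang and Zhang [8] adapt to unknown growth and smoothness, and Kuruzov, Vyguzov, Dorofeev and Gasnikov [9] adapt to upper and lower curvature. To our knowledge, these results bound the total cost from the starting point. They do not bound the wait for the next halving by the current condition number alone.

Closest to CGSO is the work of Kuruzov, Dorofeev and Gasnikov [10], who dispense with its tests but still count subspace minimizations. Subspaces can be avoided by running logarithmically many accelerated methods side by side, as Renegar and Grimmer [11] do. Each copy then needs its own gradients, and no division of the evaluations gives every copy a fixed share.

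We show that the evaluations need not be divided. Section 2 proves that one gradient, taken at a weighted average of the points proposed by several runs, advances them by a full step on average. Section 3 chooses the weights so that no run falls far behind. Section 4 gives the algorithm and Theorem 1, which improves the theorem of [3] in three ways:

- It bounds evaluations.
- It makes no assumption on the quality of the CG steps.
- It uses only the constants of the current level set, however much worse they were earlier.

The order $\sqrt{L/l}$ is optimal already for quadratics in high dimension [12]. Section 5 treats barrier functions and obtains a sharp leading constant.

The dyadic blocks come from [3]. Asking for a guarantee on every time interval is familiar from strongly adaptive online learning [13].

## 2 An analysis of a shared gradient

Let $f:\mathbb R^n\to\mathbb R$ be convex and continuously differentiable, with minimizer $x^*$ and residual $v(x)=f(x)-f(x^*)$. An *evaluation* returns $f$ and $\nabla f$ at one point. We say that $f$ *has parameters $(L,l)$ at $\bar x$* if, for all $x,w$ in the level set $\{f\le f(\bar x)\}$,
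$$\|\nabla f(w)-\nabla f(x)\|\le L\|w-x\|,\qquad f(w)\ge f(x)+\langle\nabla f(x),w-x\rangle+\tfrac l2\|w-x\|^2 .$$
On that level set,
$$v(x)\ge\tfrac l2\|x-x^*\|^2,\qquad \|\nabla f(x)\|^2\ge 2l\,v(x),\qquad \|\nabla f(w)-\nabla f(x)\|\ge l\|w-x\|. \tag{1}$$

The descent lemma takes the following form. For $x$ in the level set and any $w\ne x$, let $\phi(t)=f(x)+t\langle\nabla f(x),w-x\rangle+\frac L2t^2\|w-x\|^2$. Then
$$\phi(1)\le f(\bar x)\quad\Longrightarrow\quad f(w)\le\phi(1). \tag{2}$$
Indeed, $\phi<f(\bar x)$ on $(0,1)$ by strict convexity. The segment from $x$ to $w$ meets the level set in a parameter interval $[0,t_0]$, and $t_0>0$ because either $f(x)<f(\bar x)$ or $\phi'(0)<0$. If $t_0<1$, the usual descent lemma would give $f(\bar x)\le\phi(t_0)$, which is false. So $t_0=1$ and (2) follows.

A *run* is a pair $(A,z)$ with $A>0$ and $z\in\mathbb R^n$. If $F$ is the current objective value, we attach to the run the standard potential of Nesterov's method [14],
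$$E(u)=A\,(F-f(u))+\tfrac12\|z-u\|^2 .$$
Let $q=\nabla f(y)$ for some point $y$. To *advance the run by* $a\ge0$ is to replace $(A,z)$ by $(A+a,\,z-aq)$. If at the same time $F$ falls to $F^+=F-\delta$, then expanding the square gives
$$E^+(u)-E(u)=-A\delta+a\langle q,y-z\rangle+\tfrac{a^2}2\|q\|^2+a\big[F^++\langle q,u-y\rangle-f(u)\big]. \tag{3}$$

Nesterov's method chooses $y$ to suit a single run. We choose one $y$ for many runs and let each run pick its own $a$ after seeing $q$ and $\delta$. Weights computed from the observed decrease already appear in [3].

**Lemma 1.** *Let $x$ and finitely many $z_p$ be points, let $\theta_p>0$, let $(c_p)$ be a probability vector, and set*
$$y=\frac{x+\sum_pc_p\theta_pz_p}{1+\sum_pc_p\theta_p}. \tag{4}$$
*Suppose that $q\in\mathbb R^n$, $\Gamma>0$ and $\Delta\ge0$ satisfy $\langle q,x-y\rangle\le\Delta-\Gamma$. Let $\lambda_p\ge0$ be the larger root of*
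$$\Gamma\lambda^2+t_p\lambda=\Delta,\qquad t_p=\theta_p\langle q,y-z_p\rangle. \tag{5}$$
*Then $\sum_pc_p\lambda_p\ge1$.*

**Remark.** We call $\lambda_p$ the *service* received by run $p$. It measures how many ordinary accelerated steps the gradient is worth to that run. If the gradient is useless to some runs, it is worth correspondingly more to the others.

**Proof.** By (4), $\sum_pc_pt_p=\langle q,x-y\rangle\le\Delta-\Gamma$. The root
$$\lambda(t)=\frac{\sqrt{t^2+4\Gamma\Delta}-t}{2\Gamma}$$
is convex and nonincreasing in $t$. Jensen's inequality gives $\sum_pc_p\lambda(t_p)\ge\lambda(\Delta-\Gamma)=1$. $\square$

The next lemma converts service into growth of $A$.

**Lemma 2.** *Let positive numbers $\rho_i$ satisfy $\rho_0\ge1$ and $\rho_{i+1}^2\ge\rho_i^2+s_i\rho_i$, where $0\le s_i\le D$. Then $\sum_{i<m}s_i\le2\rho_m+D\log_2\rho_m$.*

**Proof.** Imposing equality in the recurrence only lowers $\rho_m$, so assume equality. With $e_i=\rho_{i+1}-\rho_i$ we have $s_i=2e_i+e_i^2/\rho_i$. Both $e_i$ and $e_i^2/\rho_i$ are at most $D$, so
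$$e_i^2/\rho_i\le D\min(1,e_i/\rho_i)\le D\log_2(\rho_{i+1}/\rho_i).$$
Summing over $i$ proves the claim. $\square$

## 3 Detecting the runs that fall behind

Lemma 1 controls only an average. To control each run, we record its backlog of service and give weight to the runs whose backlog is large. This is a version of the max-weight rule of Tassiulas and Ephremides [15], and it is related to Blackwell's approachability strategy [16]. Two features of our setting need care: a very large service cannot be used in full, and the number of runs is unbounded.

Consider first a *group* of $\nu$ entries. Fix $\varepsilon\in(0,1)$ and $K\ge1$, and put
$$H=5\nu^2K/\varepsilon^2,\qquad B=5\nu H/\varepsilon,\qquad K'=26\nu^3K/\varepsilon^3\ge B+K .$$
Each entry has a backlog $b_i$, initially zero, and is *late* if $b_i\ge H$. In each round, the probability vector $c$ is proportional to $b_i$ on the late entries and zero elsewhere. If no entry is late, $c$ is arbitrary. Then services $s_i\in[0,\infty]$ and a number $\sigma\in[0,K]$ with $\sum_{c_i>0}c_is_i\ge\sigma$ are revealed, and we set
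$$b_i\leftarrow\max\{0,\;b_i+(1-\varepsilon)\sigma-s_i\}. \tag{6}$$

**Lemma 3.** *For every entry $i$, summing over any consecutive rounds,*
$$\sum\min(s_i,K')\ge(1-\varepsilon)\sum\sigma-K'.$$

**Proof.** We show by induction that $\|b\|\le B$. Let $W\le\nu B$ be the total backlog of the late entries. Put $u_i=\min(s_i,\varepsilon H)$ for late entries and $u_i=0$ for the others.

We claim that $\sum_ib_iu_i\ge\sigma W$. If no late entry has $s_i>\varepsilon H$, this follows from the choice of $c$. Otherwise the sum is at least $\varepsilon H^2=K\nu B\ge\sigma W$.

The new backlogs satisfy $0\le b_i^+\le b_i-u_i+(1-\varepsilon)\sigma$. Using $u_i\le\varepsilon b_i$, $\sum_i b_i\le W+\nu H$ and $\sigma\le H$, we obtain
$$\|b^+\|^2-\|b\|^2\le-(2-\varepsilon)\sigma W+2(1-\varepsilon)\sigma(W+\nu H)+\nu\sigma H\le\sigma(3\nu H-\varepsilon W).$$
If $W\ge3\nu H/\varepsilon$, the norm does not increase. Otherwise $\|b^+\|\le W+2\nu H\le B$. This completes the induction.

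Since $b_i+\sigma\le K'$, replacing $s_i$ by $\min(s_i,K')$ does not change (6). Hence $b_i^+-b_i\ge(1-\varepsilon)\sigma-\min(s_i,K')$, and summation finishes the proof. $\square$

The delay $K'$ grows with $\nu$, so in a single group the short runs would suffer as long runs are added. We avoid this by nesting groups.

Runs occupy *slots* $p=1,2,\dots$. At any time finitely many slots have been created, and none is ever removed. Fix $\eta\in(0,1)$. Group $r\ge0$ consists of the slots $2^r\le p<2^{r+1}$ and one further entry $*$, which stands for all later groups. Its parameters are
$$\nu_r=2^r+1,\qquad \varepsilon_r=\eta2^{-r-1},\qquad K_0=1,\qquad K_{r+1}=26\nu_r^3K_r/\varepsilon_r^3 .$$
An entry that stands for no created slot is *absent*. It receives service $\infty$, so its backlog stays zero. When no entry of a group is late, we use the uniform vector on the entries that are present. Groups with no entry present are ignored.

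Let $c^r$ be the vector chosen by group $r$. The *scheduler* gives slot $p$ of group $r$ the weight
$$c_p=c^0_*\cdots c_*^{r-1}c^r_p .$$
These weights sum to one. Once the services $\lambda_p$ are known, the groups are updated from last to first. In group $r$ we take $s_p=\lambda_p$ and $s_*=\mu_{r+1}$ for the entries present, let $\mu_r$ be their $c^r$-weighted mean, and apply (6) with $\sigma_r=\min(\mu_r,K_r)$.

**Lemma 4.** *Suppose that $\sum_pc_p\lambda_p\ge1$ in every round. There are numbers $D_p\ge1$ with $\log D_p=O(\log^2(2p/\eta))$ such that, over any $m$ consecutive rounds in which slot $p$ exists,*
$$\sum\min(\lambda_p,D_p)\ge(1-\eta)m-2D_p .$$

**Proof.** Let $p$ lie in group $r$ and put $D_p=K_{r+1}$. The recurrence for $K_r$ gives the stated size. We have $\mu_0=\sum_pc_p\lambda_p\ge1$, so $\sigma_0=1$. For $i<r$, Lemma 3 applied to the entry $*$ of group $i$ gives
$$\sum\sigma_{i+1}\ge(1-\varepsilon_i)\sum\sigma_i-K_{i+1}.$$
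Apply Lemma 3 once more, to slot $p$ in group $r$. The result follows because $\prod_i(1-\varepsilon_i)\ge1-\eta$ and $K_1+\dots+K_{r+1}\le2K_{r+1}$. $\square$

The delay $D_p$ depends neither on the elapsed time nor on the number of other slots.

## 4 Correcting without subspace optimization

Assume that $f$ has some parameters $(L_0,l_0)$ at $x^0$. They are not known to the algorithm. Slot $p$ starts a new run at every positive multiple of $N_p=2^{p+7}$, and it is created on the first such occasion. Besides $(A_p,z_p)$, it holds the starting index $k_p$ of the run, a curvature estimate $\Lambda_p$, and a steepest descent step length $\tau_p$. The scheduler uses $\eta=1/10$.

Write $g^j=\nabla f(x^j)$. If $g^j=0$ we stop and regard the sequence as constant from then on.

**Algorithm 1.** Choose $x^0$ and any $\xi=\xi_0>0$. For $j=0,1,2,\dots$:

1. *Probe.* Halve $\xi$ as often as needed to obtain $f(x^j-\xi g^j)<f(x^j)$. Set
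$$h_j=\frac{\|\nabla f(x^j-\xi g^j)-g^j\|}{\xi\|g^j\|}.$$

2. *New runs.* For each $p$ such that $j$ is a positive multiple of $N_p$, set $k_p=j$, $z_p=x^j$, $\Lambda_p=h_j$ and $A_p=\tau_p=1/h_j$.

3. *Steepest descent.* Let $\tau=\min(1/h_j,\max_p\tau_p)$, where an empty maximum is $0$. The iteration *fails* if
$$f(x^j-\tau g^j)>f(x^j)-\tfrac\tau2\|g^j\|^2 .$$
In that case replace every $\tau_p$ by $\min(\tau_p,\tau/2)$, and then set $\tau_p=0$ if $\tau_p<1/(N_p^2h_{k_p})$.

4. *CG trial.* If $x^j$ is the previous CG trial point, let $d^j=-g^j+(\|g^j\|^2/\|g^{j-1}\|^2)d^{j-1}$. Otherwise let $d^j=-g^j$. Provided the denominator below is positive, evaluate at the trial point
$$x^j-\frac{\xi\langle g^j,d^j\rangle}{\langle\nabla f(x^j+\xi d^j)-g^j,\,d^j\rangle}\,d^j .$$

5. *Shared gradient.* If the iteration has not failed and some slot exists, obtain $c$ from the scheduler. Form $y$ by (4) with $x=x^j$ and $\theta_p=(A_p\Lambda_p)^{-1/2}$. Evaluate $f(y)$ and $q=\nabla f(y)$.

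6. *New iterate.* Let $x^{j+1}$ be the best point evaluated in this iteration, and let $\delta=f(x^j)-f(x^{j+1})>0$.

7. *Update.* If step 5 was carried out, compute each $\lambda_p$ from (5) with
$$\Delta=2\delta,\qquad\Gamma=\delta+f(x^j)-f(y)-\langle q,x^j-y\rangle,$$
and report these services to the scheduler. Then, for each slot:
   - **(U1)** if $\|q\|^2\le4\Lambda_p\Gamma$, advance the run by $a=\frac12\lambda_p\sqrt{A_p/\Lambda_p}$;
   - **(U2)** otherwise, if $\lambda_p>\frac14$ and $\delta\le\frac12\big(f(x^{k_p})-f(x^j)\big)$, double $\Lambda_p$.

The convergence proof makes no use of step 4, so any CG variant or other heuristic may be put in its place.

Convexity gives $\Gamma\ge\delta>0$. Since $f(x^j)-f(y)\le\delta$, we also have $\langle q,x^j-y\rangle\le\Delta-\Gamma$. Thus Lemmas 1 and 4 apply.

With $F=f(x^j)$, the potential $E(u)$ of a run never increases, for any $u$. This is clear when the run is not advanced. Under (U1), the bracket in (3) is nonpositive by convexity and $f(x^{j+1})\le f(y)$. The remaining terms sum to at most $\frac A2(-2\delta+t_p\lambda_p+\Gamma\lambda_p^2)=0$. Taking $u=x^k$ and $u=x^*$ for a run started at $k$, we obtain, for as long as the run lasts,
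$$\|z-x^k\|^2\le2A\big(f(x^k)-f(x^j)\big),\qquad A\,v(x^j)\le \frac{v(x^k)}{h_k}+\tfrac12\|x^k-x^*\|^2. \tag{7}$$

For the next two lemmas, fix a slot $p$, put $N=N_p$, and let $k$ be a positive multiple of $N$. Suppose that $f$ has parameters $(L,l)$ at $x^k$ and that $N\ge600\sqrt\kappa$, where $\kappa=L/l$. The *block* consists of the iterations $k\le j<k+N$. By (1), $l\le h_j\le L$ throughout the block.

**Lemma 5.** *At most $N/6+1+\log_2\kappa$ iterations of the block fail. All the others satisfy $\delta\ge\|g^j\|^2/(4L)$.*

**Proof.** By (2), a failure requires $\tau>1/L$. The length $\tau_p$ starts at $1/h_k\ge1/L$, so it is never cut below $1/(2L)$. It is never set to zero, because $1/(N^2h_k)\le1/(2L)$. Hence $\tau\ge1/(2L)$ throughout the block, which proves the second claim.

Charge each failure to a slot attaining the maximum in step 3. Slots $p'\ge p$ start no run after iteration $k$ within the block. The first failure charged to them leaves $\max_{p'\ge p}\tau_{p'}\le1/(2l)$, and each later one at least halves this maximum. Together they are therefore charged at most $1+\log_2\kappa$ times.

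A slot $p'<p$ has $N/N_{p'}$ runs in the block. Each is charged at most $1+2\log_2N_{p'}$ times before its step length becomes zero. These slots account for at most
$$N\sum_{e\ge8}(2e+1)2^{-e}=\frac{38}{256}N<\frac N6$$
failures. $\square$

Older runs may pull $y$ far outside the level set of $x^k$, where nothing is known about smoothness. The next lemma shows that this cannot inflate the estimate $\Lambda_p$.

**Lemma 6.** *Throughout the block, $\Lambda_p\le1000L$.*

**Proof.** We drop the subscript $p$. Initially $\Lambda\le L$, so it suffices to show that (U2) does not occur when $\Lambda\ge500L$. Let $V=f(x^k)-f(x^j)$, and suppose that in step 7
$$\Lambda\ge500L,\qquad\|q\|^2>4\Lambda\Gamma,\qquad\delta\le V/2 .$$
We must show that $\lambda\le1/4$.

Put $\omega=\min(\Gamma,V)$, $r=\sqrt{\omega/(3L)}$ and $w=x^j+rq/\|q\|$. Lemma 5 gives $r\|g^j\|\le2r\sqrt{L\delta}\le\delta+Lr^2$, so
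$$r\|g^j\|+\tfrac L2r^2\le\delta+\tfrac\omega2\le V .$$
By (2), $f(w)\le f(x^j)+\delta+\omega/2$. On the other hand, convexity at $y$ gives
$$f(w)\ge f(y)+\langle q,w-y\rangle=f(x^j)+\delta-\Gamma+r\|q\| .$$
Thus $r\|q\|\le\Gamma+\omega/2\le3\Gamma/2$, and therefore
$$\|q\|^2\,\omega\le7L\Gamma^2. \tag{8}$$
If $\omega=\Gamma$, this contradicts $\|q\|^2>4\Lambda\Gamma$. So $\omega=V$, and (8) yields $V/\Gamma<7L/(4\Lambda)\le0.0035$.

The product $A\Lambda$ starts at $1$ and never decreases, so $\theta\le1$. By convexity, $\langle q,x^k-y\rangle\le f(x^k)-f(y)\le V+\delta$. With (7) and (8), this gives
$$-t=\theta\langle q,z-x^k\rangle+\theta\langle q,x^k-y\rangle\le\|q\|\sqrt{2V/\Lambda}+\tfrac32V\le\Big(\sqrt{14/500}+0.006\Big)\Gamma<0.18\,\Gamma .$$
Finally, (5) gives
$$\lambda\le\sqrt{2\delta/\Gamma}+\frac{\max(0,-t)}{\Gamma}<0.06+0.18<\tfrac14 .\qquad\square$$

**Theorem 1.** *There is an absolute constant $C_0$ for which Algorithm 1 has the following properties.*

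*(i) For every $i\ge0$, if $f$ has parameters $(L,l)$ at $x^i$, then*
$$v(x^{i+m})\le\tfrac12v(x^i)\qquad\text{for all } m\ge2400\sqrt{L/l}+C_0 .$$

*(ii) Each iteration uses at most five evaluations, apart from the halvings of $\xi$. These add at most $\max(0,\lceil\log_2(\xi_0L_0)\rceil)$ evaluations over the entire computation. Iteration $j$ stores $O(\log(j+2))$ vectors.*

*(iii) If $f$ is a strictly convex quadratic, the iterates are those of linear CG.*

**Proof.** (i) Let $\kappa=L/l$. Let $N=N_p$ be the smallest block length with $N\ge\max(600\sqrt\kappa,\bar N)$, where $\bar N\ge256$ is an absolute constant chosen below. Let $k$ be the first multiple of $N$ greater than $i$. Then $k+N\le i+2400\sqrt\kappa+4\bar N$, and $f$ has parameters $(L,l)$ at $x^k$. We take $C_0=4\bar N$. Since the values $f(x^j)$ decrease, it suffices to derive a contradiction from $v(x^{k+N})>v(x^k)/2$.

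Write $D=D_p$. Since $p\le\log_2N$, we have $\log D=O((\log\log N)^2)$, and so $D\log N=o(N)$. Also $\log\kappa=O(\log N)$. All implied constants here are absolute.

By Lemma 5, step 7 is carried out at least $5N/6-O(\log N)$ times in the block. Lemma 4 gives
$$\sum\min(\lambda_p,D)\ge\tfrac34N-o(N). \tag{9}$$
The rounds in which (U1) does not apply to slot $p$ are of three kinds.

- Rounds with $\lambda_p\le1/4$ contribute at most $N/4$ to (9).
- Rounds in which (U2) occurs number at most $\log_2(1000\kappa)$, by Lemma 6 and $h_k\ge l$.
- Rounds with $\delta>\frac12(f(x^k)-f(x^j))$ number at most $1+\log_{3/2}(4\kappa)$. Indeed, by Lemma 5 and (1), the first of them makes the total decrease since $x^k$ at least $v(x^k)/(4\kappa)$. Each later one multiplies this total by at least $3/2$, and the total cannot exceed $v(x^k)$.

The last two kinds contribute $O(D\log N)=o(N)$. Hence the rounds with (U1) contribute at least $N/2-o(N)$ to (9).

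Let $\rho=\sqrt{1000LA_p}$, which is initially at least $1$. By Lemma 6, a round with (U1) increases $\rho^2$ by at least $\frac12\lambda_p\rho$. By Lemma 2, the value of $\rho$ at the end of the block satisfies
$$2\rho+D\log_2\rho\ge N/4-o(N).$$
On the other hand, (7) and (1) give $A_p\,v(x^{k+N})\le2v(x^k)/l$. Thus $A_p<4/l$ and $\rho<64\sqrt\kappa<N/9$. It follows that $2N/9\ge N/4-o(N)$, which is false once $\bar N$ is large enough.

(ii) Steps 1, 3 and 5 use one evaluation each, and step 4 uses two. By (2), $\xi$ is not halved again once $\xi\le1/L_0$. Each slot holds one vector, and only slots with $N_p\le j$ exist.

(iii) Let $\mathcal K_j$ be the $j$th Krylov space generated by $g^0$. Suppose that the iterates up to $x^j$ are those of linear CG and that every $z_p$ lies in $x^0+\mathcal K_j$. Then $y\in x^0+\mathcal K_j$ and $g^j,d^j,q\in\mathcal K_{j+1}$. Every point evaluated in iteration $j$, and every updated $z_p$, therefore lies in $x^0+\mathcal K_{j+1}$. The step length in step 4 is exact for a quadratic, so the trial point is the next linear CG iterate. It is the unique minimizer of $f$ on $x^0+\mathcal K_{j+1}$, and step 6 selects it. $\square$

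Let $\kappa_s$ be a valid ratio $L/l$ on the set $\{v\le2^{-s}v(x^0)\}$. By Theorem 1, relative accuracy $\epsilon$ is reached after
$$O\Big(\sum_{0\le s<\log_2(1/\epsilon)}\sqrt{\kappa_s}\Big)$$
evaluations, apart from the halvings of $\xi$.

## 5 Remarks on barrier functions and on the leading constant

A log-barrier function is infinite outside an open polyhedron, and $y$ may land there. Theorem 1 remains true for convex, continuously differentiable functions with an open domain and closed level sets. We require only that an evaluation at an infeasible $y$ return $+\infty$ and a vector $q\ne0$ with $\langle q,u-y\rangle\le0$ for all feasible $u$. A violated constraint supplies such a vector.

The CG trial is skipped if $x^j+\xi d^j$ is infeasible. When $y$ is infeasible, we use $\Gamma=\langle q,y-x^j\rangle>0$ and $\Delta=0$ in step 7 and regard the test in (U1) as false. Lemma 1 still applies. In Lemma 6, take $\omega=V$ for such a round. The point $w$ is feasible by (2), so $r\|q\|\le\Gamma$. Also $\langle q,x^k-y\rangle\le0$. Hence
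$$\lambda\le\frac{\|q\|\sqrt{2V/\Lambda}}{\Gamma}\le\sqrt{6L/\Lambda}<\tfrac14 .$$
The rest of the proof is unchanged.

Sharing the gradient itself costs almost nothing in the leading term. To see this, let $f$ be convex on $\mathbb R^n$ with a known global Lipschitz constant $L$ for $\nabla f$. Let its set $X^*$ of minimizers be nonempty, with optimal value $f^*$. Strong convexity is not assumed.

As in the analysis of the optimized gradient method of Kim and Fessler [17], associate with each evaluated point $w$ the pair
$$\big(w-\nabla f(w)/L,\;\; f(w)-\|\nabla f(w)\|^2/(2L)\big).$$
Let $(x^j,F^j)$ be the pair with the smallest second component found before iteration $j$. The first pair comes from one evaluation at the starting point. By the descent lemma, $f(x^j)\le F^j$.

**Algorithm 2.** Fix an integer $Q>5$ and run the scheduler with parameter $1/Q$. Slot 1 starts a run at $j=0$ and keeps it forever. For $e=0,1,2,\dots$, the next $Q$ slots take turns starting a run at the positive multiples of $Q2^e$. Iteration $j$ makes one evaluation, at a point $y$ with gradient $q$, and stops if $q=0$.

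- If $Q$ divides $j$, take $y=x^j$. Each run that starts now is set to $A=2/L$, $z=x^j-2q/L$. The other runs are left unchanged.
- Otherwise, obtain $c$ from the scheduler and form $y$ by (4) with $x=x^j$ and $\theta_p=\sqrt{2/(LA_p)}$. Compute the services from (5) with $\Gamma=\|q\|^2/L$ and $\Delta=F^j-F^{j+1}$. Report them to the scheduler and advance each run by $a=\lambda_p\theta_pA_p$.

**Theorem 2.** *For every $\eta\in(0,1)$ there are $Q$ and $\bar N$, depending only on $\eta$, with the following property. For all $i\ge0$ and $N\ge\bar N$ there is an index $k\in[i,i+\eta N]$, equal to $0$ when $i=0$, such that Algorithm 2 satisfies*
$$f(x^{i+N})-f^*\le F^{i+N}-f^*\le(1+\eta)\,\frac{L\operatorname{dist}(x^k,X^*)^2}{N^2}.$$

**Proof.** For every $w$, smoothness and convexity give [18, Theorem 2.1.5]
$$f(w)\ge f(y)+\langle q,w-y\rangle+\|\nabla f(w)-q\|^2/(2L).$$
Apply this to the point that generated $(x^j,F^j)$ and to any $x^*\in X^*$. Since $F^{j+1}\le f(y)-\|q\|^2/(2L)$, we obtain, with $\Gamma=\|q\|^2/L$,
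$$\langle q,x^j-y\rangle\le F^j-F^{j+1}-\Gamma,\qquad F^{j+1}+\langle q,x^*-y\rangle-f^*\le-\Gamma. \tag{10}$$
The first inequality is the hypothesis of Lemma 1, so Lemma 4 applies.

Starting a run at iteration $k$ amounts to advancing $(0,x^k)$ by $2/L$ with $y=x^k$. By (3) and (10), the new run has $E(x^*)\le\frac12\|x^k-x^*\|^2$. Each later advance changes $E(x^*)$ by at most $A(-\Delta+t_p\lambda_p+\Gamma\lambda_p^2)=0$. Put $\rho=\sqrt{LA/2}$. For as long as the run lasts,
$$F^j-f^*\le\frac{L\operatorname{dist}(x^k,X^*)^2}{4\rho^2}. \tag{11}$$
Initially $\rho=1$, and each advance adds $\lambda_p\rho$ to $\rho^2$.

Choose $Q$ so that $(1-5/Q)^{-2}\le1+\eta$, which implies $2/Q\le\eta$. For $N>Q^2$, let $S=Q2^e$ satisfy $N/Q\le S<2N/Q$, and let $k$ be the first multiple of $S$ with $k\ge i$. Some run starts at $k$ and lasts at least $QS\ge N$ iterations. Its slot satisfies $p=O(Q\log N)$, so $D_p\log N=o(N)$ for fixed $Q$.

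At least $(1-3/Q)N-1$ of the iterations $k,\dots,i+N-1$ call the scheduler. By Lemmas 4 and 2, at time $i+N$,
$$2\rho+D_p\log_2\rho\ge(1-4/Q)N-1-2D_p .$$
Hence $2\rho\ge(1-5/Q)N$ for all sufficiently large $N$, and (11) completes the proof. $\square$

Drori [19] proved that, in high dimension, every deterministic method making $N$ evaluations from a point at distance $R$ from a minimizer has worst-case residual at least $(1-o(1))LR^2/N^2$. Our initial gradient step does not increase the distance to $X^*$. The factor $1+\eta$ therefore cannot be replaced by a constant below $1$, even for the single window with $i=0$.

If $v(x)\ge\frac l2\operatorname{dist}(x,X^*)^2$ on the set $\{f\le F^i\}$, Theorem 2 shows that $F^i-f^*$ is halved within $\max\{\bar N,\lceil2\sqrt{(1+\eta)L/l}\,\rceil\}$ evaluations.

## 6 Conclusion

The subspace optimization in CGSO can be replaced by one gradient shared among all block lengths. This turns the iteration bound of Karimi and Vavasis into an evaluation bound that holds from every iterate, with the constants of that iterate's level set. When $L$ is known, the same idea gives a leading constant arbitrarily close to the optimal one on all long windows at once.

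These are complexity results. The constants $C_0$ and $\bar N$ produced by the nested scheduler are very large, and we report no experiments. A scheduler with short delays would be needed for practical use. We also do not know whether a bounded number of stored vectors suffices for Theorem 1, or whether Theorem 2 can be attained with $k=i$ for every $i$.

## References

[1] M. R. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems. *J. Res. Nat. Bur. Standards* 49, 1952.

[2] R. Fletcher and C. M. Reeves. Function minimization by conjugate gradients. *Comput. J.* 7, 1964.

[3] S. Karimi and S. Vavasis. Detecting and correcting the loss of independence in nonlinear conjugate gradient. arXiv:1202.1479.

[4] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[5] S. Karimi and S. Vavasis. Nonlinear conjugate gradient for smooth convex functions. arXiv:2111.11613.

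[6] G. Lan, Y. Ouyang and Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139.

[7] A. Sujanani and R. D. C. Monteiro. Efficient parameter-free restarted accelerated gradient methods for convex and strongly convex optimization. arXiv:2410.04248.

[8] L. Jiang, K. Tang and Z. Zhang. Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness. arXiv:2607.11878.

[9] I. Kuruzov, A. Vyguzov, I. Dorofeev and A. Gasnikov. Universal restart-free proximal acceleration with upper and lower curvature adaptation. arXiv:2611.41731.

[10] I. Kuruzov, I. Dorofeev and A. Gasnikov. Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727.

[11] J. Renegar and B. Grimmer. A simple nearly-optimal restart scheme for speeding-up first order methods. arXiv:1803.00151.

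[12] A. S. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity* 8, 1992.

[13] A. Daniely, A. Gonen and S. Shalev-Shwartz. Strongly adaptive online learning. *ICML*, 2015.

[14] Yu. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.* 27, 1983.

[15] L. Tassiulas and A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Trans. Automat. Control* 37, 1992.

[16] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6, 1956.

[17] D. Kim and J. A. Fessler. Optimized first-order methods for smooth convex minimization. *Math. Program.* 159, 2016.

[18] Yu. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

[19] Y. Drori. The exact information-based complexity of smooth convex minimization. *J. Complexity* 39, 2017.
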